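\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\psyn}{p_{\mathrm{syn}}}
\newcommand{\pseq}{p_{\mathrm{seq}}}
\newcommand{\lsyn}{\lambda_{\mathrm{syn}}}
\newcommand{\lseq}{\lambda_{\mathrm{seq}}}

\begin{document}

\title{Physical Coverage Can Lower the Capacity of the Synthesis--Sequencing Channel: Exact Exponents under Deletions and Very Noisy Reads}
\author{Claude}
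\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal, Pearson, Ribeiro, and Kas Hanna determined the capacity of the synthesis--sequencing channel for DNA storage with substitution errors, in a range of parameters. They observed that, for a fixed number of reads, capacity improves when the reads are spread over more physical molecules. We show that this conclusion does not extend to synthesis with any fixed positive deletion probability, and we find the exact power law that replaces it. We consider binary sequences, Poisson sampling, and sequencing so noisy that all reads of one molecule together have a per-symbol signal-to-noise ratio $s\to0$. If $s^{-\alpha}$ molecules per sequence are read, for a fixed $\alpha>0$, and the sequences are long enough, then the capacity is $s^{\kappa(\alpha)+o(1)}$. Here $\kappa$ is the piecewise linear function through the points $(0,1)$, $(\frac12,\frac12)$, $(\frac32,\frac14)$, $(\frac52,\frac18),\dots$. The converse holds for every value of the length parameter. In particular, at a read budget that supports a constant rate without deletions, the capacity decays as the $-3/8$ power of the physical coverage, for as long as there is on average at least one read per molecule. The converse rests on a covering bound for higher-order autocorrelations, and the matching codes use nested combs of pilot tones.
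\end{abstract}

\section{Introduction}

DNA is a dense and durable medium for archival data. A file is encoded into many short sequences, each sequence is synthesized in several physical copies, and the file is recovered from noisy, unordered reads of these molecules. Errors enter during both writing and reading, and the two stages produce different kinds of errors. Measurements attribute most deletions to synthesis, while substitutions arise at both stages~\cite{HMG}.

The capacity of this process was first studied in one-stage models, where every read is corrupted independently by a memoryless channel~\cite{SH,LSWY,WM,LR}. Goyal, Pearson, Ribeiro, and Kas Hanna~\cite{GPRK} separated the two stages. In their \emph{synthesis--sequencing channel}, a synthesis error is systematic: every read of the affected molecule inherits it. The model has two coverage parameters, the number of molecules per sequence (\emph{physical coverage}) and the number of reads per molecule. They found its capacity when both stages are binary symmetric channels (BSCs) and the overall error rate is small enough. Their numerical results show that, at a fixed read budget, capacity grows with the physical coverage and stays below that of the one-stage model. This agrees with a theorem of Evans, Kenyon, Peres, and Schulman~\cite{EKPS}: for BSCs without shuffling, reads that share errors can be simulated from reads that do not. The extension to more general noise is proposed in~\cite{GPRK}.

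Reading several copies of a sequence with independent deletions is the subject of trace reconstruction. For worst-case words of length $\ell$, quasipolynomially many copies suffice~\cite{BVW} and $\ell^{\Omega(\log\log\ell)}$ are necessary~\cite{OAI}. Such lower bounds do not limit the rate of storage, because a code can avoid the hard words. In coded trace reconstruction~\cite{CGMR}, Brakensiek, Li, and Spang~\cite{BLS} showed that a constant number of copies gives any fixed rate below one when there are no substitutions.

In this work, we add deletions to the synthesis stage of~\cite{GPRK} and determine the exponent of the capacity for very noisy reads, at every polynomial coverage, when the sequences are long enough. The result shows that the trade-off found in~\cite{GPRK} can reverse by an unbounded factor. The reason is that reads of one molecule share their deletions and can be averaged symbol by symbol, whereas different molecules must first be aligned. We know of no earlier determination of this exponent, even for the one-stage model. The elementary converse, which reveals the deletions to the decoder, gives nothing once the reads would support a constant rate without deletions.

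Our proofs borrow several ideas. The generating function for the moments of a deletion channel comes from~\cite{DOS,NP,Chase}. Expanding a divergence in moments at low signal-to-noise ratio is standard in multi-reference alignment~\cite{BNR}. Burudgunte, Valiant, and Wang~\cite{BVW} multiply statistics of a trace in order to pass from one length scale to its square. The same squaring of scales appears in both of our bounds, where it costs exactly one additional symbol per step. The main new ingredients are a covering bound for the moments of all input words (Claim~\ref{cl:sketch}) and a modulation scheme that meets it (Claim~\ref{cl:stat}).

\section{Channel Model}

We use the model of~\cite{GPRK} over the alphabet $\{\pm1\}$, with Poisson sampling and one new parameter $\delta$. The input consists of $M$ sequences of length $L=\beta\log M$, where $\beta>1$ and $\log$ denotes the binary logarithm. Each sequence yields $\mathrm{Poisson}(\lsyn)$ molecules. To form a molecule, each symbol is deleted with probability $\delta$, and each surviving symbol is flipped with probability $\psyn<1/2$. Each molecule yields $\mathrm{Poisson}(\lseq)$ reads. To form a read, each symbol of the molecule is flipped with probability $\pseq<1/2$. All of these choices are independent, and the decoder receives all reads in uniformly random order. The case $\delta=0$ is the channel analyzed in~\cite{GPRK}.

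\subsection{Basic notation for the channel model}

We write $\eta:=1-2\pseq$ for the bias of a read and $\lambda:=\lsyn\lseq$ for the \emph{read budget}, the mean number of reads per sequence. Our results are stated in terms of
\begin{equation*}
 n:=\lsyn\,(1-e^{-\lseq}),\qquad s:=\eta^2(1+\lseq).
\end{equation*}
Thus $n$ is the mean number of molecules per sequence that are read at least once. Up to a constant factor, $s$ is the per-symbol signal-to-noise ratio of all reads of such a molecule taken together. A \emph{trace} of a word is the result of applying only the deletions to it.

\subsection{Capacity}

A rate $R$ is \emph{achievable} if there are codes with $\lceil 2^{MLR}\rceil$ messages whose average error probability tends to zero as $M\to\infty$, with all other parameters fixed. The \emph{capacity} $C$ is the supremum of the achievable rates. We study how $C$ behaves as $s\to0$, so the limit in $M$ is always taken first.

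\section{Our main result and its consequences}

For $\alpha>0$, let $r=r(\alpha)\ge0$ be the integer with $r-\frac12<\alpha\le r+\frac12$, and define
\begin{equation}\label{eq:kappa}
 \kappa(\alpha):=\begin{cases}1-\alpha, & r=0,\\[2pt] 2^{-(r+1)}\left(r+\frac32-\alpha\right), & r\ge1.\end{cases}
\end{equation}
In both cases $2^{-(r+1)}\le\kappa(\alpha)<2^{-r}$.

\begin{theorem}[Converse bound]\label{thm:conv}
Fix $\delta\in(0,1)$, $\psyn\in[0,1/2)$, and $\alpha>0$. Let $\pseq,\lsyn,\lseq$ vary so that $s\to0$ and $n=s^{-\alpha+o(1)}$. Then, uniformly in $\beta$,
\[ C\le s^{\kappa(\alpha)-o(1)}. \]
\end{theorem}

\begin{theorem}[Achievability bound]\label{thm:ach}
Under the assumptions of Theorem~\ref{thm:conv}, if also $\beta\ge\lambda/s$, then
\[ C\ge s^{\kappa(\alpha)+o(1)}. \]
\end{theorem}

The two theorems are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}. The same proofs apply to the one-stage (sequencing-only) channel, in which each of $\mathrm{Poisson}(\lambda)$ molecules is read exactly once. There one takes $n=\lambda$ and $s=\eta^2$.

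As in the example of~\cite{GPRK}, we now hold the read budget fixed and vary the physical coverage.

\begin{corollary}[Fixed read budget]\label{cor:budget}
Fix $\rho>0$ and $\psyn\in[0,1/2)$. Let $\lambda=\rho/\eta^2$, $\beta\ge\lambda^2/\rho$, and $\lsyn\le\lambda$.
\begin{enumerate}
\item For fixed $\delta\in(0,1)$, we have $C=\lsyn^{-3/8+o(1)}$ as $\lsyn\to\infty$, uniformly in $\eta$ and $\beta$.
\item For $\delta=0$, the capacity stays above a positive constant as $\lsyn\to\infty$.
\item Let $\psyn=0$. For every $\delta\in(0,1)$ and $\eps>0$, there are constant values of $\rho$ and $\lsyn$ such that $C\ge1-\eps$ for all small enough $\eta$.
\end{enumerate}
\end{corollary}

\begin{figure}[h]
\centering
\begin{tikzpicture}
\begin{axis}[width=0.6\textwidth,height=5.4cm,xmin=0,xmax=3.5,ymin=-0.03,ymax=1,
 xlabel={$\alpha$},ylabel={Capacity exponent},grid=major,font=\small,legend cell align=left]
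\addplot[blue,thick,mark=*,mark size=1.5pt] coordinates {(0,1) (0.5,0.5) (1.5,0.25) (2.5,0.125) (3.5,0.0625)};
\addlegendentry{$\kappa(\alpha)$}
\addplot[black,dashed,thick] coordinates {(0,1) (1,0) (3.5,0)};
\addlegendentry{$\max\{1-\alpha,0\}$}
\end{axis}
\end{tikzpicture}
\caption{The exponent $\kappa$, and the exponent of the bound $C=O(\min\{ns,1\})$ obtained by revealing the deletions. A larger exponent means a smaller capacity.}
\label{fig:kappa}
\end{figure}

We make three observations; see Fig.~\ref{fig:kappa}. First, deletions do not affect the exponent as long as at most $s^{-1/2}$ molecules are read. Second, beyond that point $\kappa(\alpha+1)=\kappa(\alpha)/2$. Multiplying the number of molecules by $1/s$ only takes the square root of the capacity, so no polynomial coverage gives a constant rate. Third, systematic errors can be very helpful. By parts 1 and 3 of Corollary~\ref{cor:budget}, raising the physical coverage can take the capacity from $1-\eps$ to $\eps$, while the error rates, the read budget, and the sequence length stay the same. As a further example, $\eta^{-2}$ reads of $\eta^{-1}$ molecules give capacity $\eta^{3/8+o(1)}$ for large $\beta$. The one-stage channel needs $\eta^{-4+o(1)}$ reads to match this.

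\begin{remark}
Our results concern $\pseq\to1/2$, which lies outside the range of the theorems of~\cite{GPRK}, and they do not contradict those theorems. We do not quantify the $o(1)$ terms at practical error rates. The condition $\beta\ge\lambda/s$ is not optimized, and our decoder is not efficient.
\end{remark}

\noindent\emph{Notation.} Implied constants may depend on all parameters that are fixed as $s\to0$. We write $f\lesssim g$ if $f\le g\cdot(\log\frac1s)^{O(1)}$, and $f\ll g$ if $f\le s^cg$ for some constant $c>0$. A quantity is \emph{negligible} if it is $O(s^c)$ for every constant $c$. The imaginary unit is $\iu$, and $h$ is the binary entropy function.

\section{Converse bound}\label{sec:conv}

We let a genie cut every molecule into the traces of blocks of length $\ell$, slightly less than $1/s$. At this length, the noisy trace of a block depends on the input mainly through its low-order moments. We then reveal a short description of the input block. It determines the moments of order at most $r$ almost exactly, and it approximates the moments of higher order. The bound follows by balancing the length of this description against the information left in the approximation error.

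Fix a small $\gamma>0$ and let $\ell:=\lfloor s^{-1+2\gamma}\rfloor$.

\begin{definition}
A \emph{sketch of $k$ bits} is a partition of $\{\pm1\}^\ell$ into at most $2^k$ classes. We write $x\sim x'$ if $x$ and $x'$ are in the same class.
\end{definition}

Sketches are combined by common refinement, which adds their numbers of bits. Let $Z$ be a trace of $x\in\{\pm1\}^\ell$, and let $\pi_m:=\Pr(|Z|=m)$. Define
\begin{equation*}
 \mu_x(S\mid m):=\E\Big[\prod_{i\in S}Z_i\ \Big|\ |Z|=m\Big],\qquad
 V_j(x,x'):=\sum_m\pi_m\sum_{S\subseteq[m],\,|S|=j}\big(\mu_x(S\mid m)-\mu_{x'}(S\mid m)\big)^2 .
\end{equation*}
For $\sigma>0$, a \emph{Gaussian trace} of $x$ is $\sigma Z$ plus a standard Gaussian vector of the same length. We denote its law by $P_x$.

\subsection{Proof of converse bound}

The proof uses two claims, which are proved in the next subsection.

\begin{claim}\label{cl:kl}
If $\sigma^2\ell\le1$, then $D(P_x\|P_{x'})=O\big(\sum_{j\ge1}(10\sigma^2)^jV_j(x,x')\big)$.
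\end{claim}

\begin{claim}\label{cl:sketch}
Fix $j\ge1$ and let $1\le K\le\ell$. There is a sketch of $\lesssim\ell/K$ bits such that $x\sim x'$ implies
\[ V_j(x,x')\lesssim\sqrt\ell\,K\prod_{t=1}^{j-1}\min\{\ell,K^{2^t}\}. \]
If $K^{2^j}\le\ell$, the sketch can be chosen so that $V_j(x,x')$ is negligible.
\end{claim}

We first pass to a channel from which the true one can be simulated. Let $k_{\max}:=\lceil s^{-\gamma}(1+\lseq)\rceil$. For $Q\sim\mathrm{Poisson}(\lseq)$ we have $\Pr(Q>k_{\max}\mid Q\ge1)\le\Pr(Q\ge k_{\max})$, which is negligible by the Chernoff bound. So the probability that a given sequence has a molecule with more than $k_{\max}$ reads is negligible. We reveal such sequences completely, at a negligible cost in rate.

A read of a symbol $z$ has the law of the sign of $cz+N$, where $N$ is standard Gaussian and $c=O(\eta)$. The sum of $k_{\max}$ such Gaussian observations is a sufficient statistic for them. Hence the reads of a molecule can be simulated from one Gaussian trace with $\sigma^2=k_{\max}c^2=O(s^{1-\gamma})$. The synthesis substitutions are simulated by first flipping signs in this Gaussian trace. Finally, we reveal all sampling counts, the origin of each Gaussian trace, and its division into the traces of consecutive blocks of length $\ell$. The incomplete last block of a sequence does not affect the rate as $L\to\infty$.

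The sampling counts are independent of the input. Given these counts, the new channel acts independently on the blocks, and each block has $n$ Gaussian traces on average. By Fano's inequality, $C$ is at most the mean information per symbol that these traces can carry about a block, plus a negligible term.

If $r=0$, we reveal the deletions as well. Each Gaussian trace then carries $O(\sigma^2)$ bits per symbol, so $C\le s^{1-\alpha-\gamma-o(1)}$. Letting $\gamma\to0$ proves this case.

Now let $r\ge1$, and put $\kappa=\kappa(\alpha)$ and $K:=\ell^\kappa$, so that $K^{2^r}\le\ell$. Combine the sketches of Claim~\ref{cl:sketch} for $j=1,\dots,J$, where $J$ is a large constant. Let $x\sim x'$ and apply Claim~\ref{cl:kl}, noting that $\sigma^2\ell=O(s^\gamma)$. The terms with $j\le r$ are negligible. For $r<j\le J$ we have
\[ V_j(x,x')\lesssim\sqrt\ell\,K^{2^{r+1}-1}\ell^{\,j-r-1}. \]
Since $V_j\le4\ell^j$, the terms with $j>J$ sum to $O(s^{\gamma J})$. For large enough $J$ this gives
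\[ D(P_x\|P_{x'})\lesssim\sigma^{2(r+1)}\sqrt\ell\,K^{2^{r+1}-1}. \]
For any input distribution, the information in $N$ independent Gaussian traces is at most the number of bits of the sketch plus $N\max_{x\sim x'}D(P_x\|P_{x'})$. Therefore
\[ C\lesssim\frac1K+\frac{n\,\sigma^{2(r+1)}K^{2^{r+1}-1}}{\sqrt\ell}
 \le s^{\kappa-O(\gamma)}+s^{\,r+\frac32-\alpha-(2^{r+1}-1)\kappa-O(\gamma)}. \]
By~\eqref{eq:kappa}, the second exponent is also $\kappa-O(\gamma)$. Letting $\gamma\to0$ proves Theorem~\ref{thm:conv}.

\subsection{Proofs of intermediate claims}

We use Bonami's inequality~\cite[Ch.~9]{OD}: for independent uniform signs $\xi_i$ and real coefficients $c_S$,
\begin{equation}\label{eq:bonami}
 \Big\|\sum_Sc_S\prod_{i\in S}\xi_i\Big\|_4^2\le\sum_S3^{|S|}c_S^2 .
\end{equation}

\begin{proof}[Proof of Claim~\ref{cl:kl}]
The length of a trace has the same law under $x$ and $x'$, so we may condition on it being $m$ and then average. Let $Y=\sigma\xi+N$ for a uniform sign $\xi$, and let $T=\tanh(\sigma Y)$. For $z=\pm1$, the law of $\sigma z+N$ has density $1+zT$ with respect to the law of $Y$. The variable $T$ is symmetric, and
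\[ \E T^4\le\sigma^4\E Y^4\le10\sigma^4,\qquad \E(1+T)^{-2}=\tfrac14\E(1+e^{-2\sigma Y})^2\le\E\cosh(4\sigma Y)=e^{O(\sigma^2)}. \]
With respect to $m$ independent copies of $Y$, a Gaussian trace of $x$ has density
\[ f_x=\E_Z\prod_{i\le m}(1+Z_iT_i)=\sum_{S\subseteq[m]}\mu_x(S\mid m)\prod_{i\in S}T_i . \]
By convexity, $\E f_{x'}^{-2}\le e^{O(\sigma^2m)}=O(1)$. The divergence is at most a constant times the $\chi^2$-divergence, and by Cauchy--Schwarz the latter is
\[ \E\frac{(f_x-f_{x'})^2}{f_{x'}}=O\big(\|f_x-f_{x'}\|_4^2\big). \]
Apply~\eqref{eq:bonami} conditionally on the values $|T_i|$, and then the triangle inequality in $L^2$. Since $3(\E T^4)^{1/2}\le10\sigma^2$, we obtain
$\|f_x-f_{x'}\|_4^2\le\sum_S(10\sigma^2)^{|S|}(\mu_x(S\mid m)-\mu_{x'}(S\mid m))^2$.
\end{proof}

To prove Claim~\ref{cl:sketch}, we express the moments in terms of the input. For a tuple $u=(u_1<\dots<u_j)$ in $[\ell]$, put $x_u:=x_{u_1}\cdots x_{u_j}$. Set $u_0:=0$ and $u_{j+1}:=\ell+1$, and call $g_t:=u_{t+1}-u_t-1$ the $t$-th \emph{gap}. Gaps $0$ and $j$ are \emph{outer}, and the others are \emph{inner}. Define
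\[ w(\phi):=\delta+(1-\delta)e^{\iu\phi},\qquad F_x(\phi_0,\dots,\phi_j):=\sum_ux_u\prod_{t=0}^jw(\phi_t)^{g_t}. \]
The positions in $u$ all survive with probability $(1-\delta)^j$, and the number of survivors in gap $t$ has characteristic function $w(\phi_t)^{g_t}$. These $j+1$ numbers determine the length $m$ of the trace and the image $S$ of $u$, and conversely. Hence the Fourier coefficients of $(1-\delta)^jF_x$ are the numbers $\pi_m\mu_x(S\mid m)$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
 \sum_m\pi_m^2\sum_{|S|=j}\big(\mu_x(S\mid m)-\mu_{x'}(S\mid m)\big)^2\le\|F_x-F_{x'}\|^2,
\end{equation}
where $\|\cdot\|$ is the normalized $L^2$ norm on $[-\pi,\pi]^{j+1}$.

We sort the tuples by the sizes of their gaps. For a power of two $G$, a \emph{$G$-cell} is an interval $[aG,(a+1)G)$ with $a\in\mathbb Z$. The \emph{scale} of a pair $p<q$ is the largest power of two $G$ with $\lfloor q/G\rfloor-\lfloor p/G\rfloor\ge2$, and it is $1$ if $q=p+1$. A pair of scale $G$ has $G\le q-p<4G$. Moreover, whether $(p,q)$ is an increasing pair of scale $G$ depends only on the $G$-cells of $p$ and $q$.

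Fix scales $G_0,\dots,G_j$ and put $v_t:=\sqrt{G_t}$. Let $\cT$ be the set of tuples in which each pair $(u_t,u_{t+1})$ has scale $G_t$, and let $F_x^\cT$ be the part of $F_x$ that comes from $\cT$. There are $O((\log\ell)^{j+1})$ nonempty sets $\cT$. Since $|w(\phi)|\le e^{-c\phi^2}$ on $[-\pi,\pi]$ for some $c=c(\delta)>0$, on $\cT$ we have
\begin{equation}\label{eq:damp}
 w(\phi)^{g_t}\ \text{ is negligible whenever }\ (\log\ell)/v_t<|\phi|\le\pi .
\end{equation}
We give two sketches for $F_x^\cT$. The first is almost exact, and it is short when the tuples break into well-separated clusters.

\begin{lemma}\label{lem:exact}
Let $\cT$ be nonempty, and let $b$ be a power of two with $1\le b<\max_tv_t$. Let $P$ be the product of $v_t$ over the inner gaps with $v_t\le b$. There is a sketch of $\lesssim\ell P/b$ bits such that $\sup|F_x^\cT-F_{x'}^\cT|$ is negligible whenever $x\sim x'$.
\end{lemma}

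\begin{proof}
Call gap $t$ \emph{short} if $v_t\le b$, and \emph{long} otherwise. Divide the range of each short gap into $O(v_t)$ intervals of length at most $v_t$, called \emph{pieces}. Cutting $(u_0,\dots,u_{j+1})$ at the long gaps splits it into at least two \emph{clusters}. The \emph{type} of a cluster consists of the pieces containing its gaps and the $b$-cells containing its first and last entries.

The pieces determine the span of a cluster up to $O(b)$. So a cluster containing neither $u_0$ nor $u_{j+1}$ has $O(P\ell/b)$ possible types. A cluster containing one of these fixed endpoints has $O(Pb)$ possible types, which is $O(P\ell/b)$ because $b^2\le\ell$.

Set $x_0=x_{\ell+1}=1$. For each cluster, each type, and each monomial of degree at most $(j+1)\log^2\ell$ in the positions of that cluster, the sketch records the integer
\[ \sum(\text{the monomial})\cdot(\text{the product of the symbols of $x$ at those positions}). \]
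The sum runs over all placements of the cluster that have the given type and the prescribed scales. There are $\lesssim\ell P/b$ such integers, each of $\lesssim1$ bits.

The scale of a long gap is a multiple of $b$, so its constraint depends only on the types of the two adjacent clusters. Hence $\cT$ is a disjoint union of product sets, each obtained by fixing the types of all clusters. On one product set, each $g_t$ lies in an interval $[g_t^*,g_t^*+2v_t]$. Fix $\phi_0,\dots,\phi_j$. If $|\phi_t|\le(\log\ell)/v_t$, expand
\[ w(\phi_t)^{g_t}=w(\phi_t)^{g_t^*}\sum_{k\ge0}\binom{g_t-g_t^*}{k}\big(w(\phi_t)-1\big)^k . \]
The $k$-th term has modulus at most $(2\log\ell)^k/k!$, so truncating at $k\le\log^2\ell$ causes a negligible error. For larger $|\phi_t|$, we replace $w(\phi_t)^{g_t}$ by zero, using~\eqref{eq:damp}. Thus, up to a negligible error, $\prod_tw(\phi_t)^{g_t}$ agrees on the product set with a polynomial in $u$ of degree at most $(j+1)\log^2\ell$. The sum of $x_u$ times a monomial over the product set is a product of recorded integers. So the approximation of $F_x^\cT$ obtained in this way depends only on the class of $x$. Its total error is negligible because $|\cT|\le\ell^j$.
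\end{proof}

The second sketch approximates the autocorrelations of $x$. For the induction we need slightly more general sets of tuples. A \emph{family of order $j$} in an interval $I\subseteq[\ell]$ is the set of all tuples with prescribed inner scales $G_1,\dots,G_{j-1}$ and with each $u_t$ in a prescribed subset of $I$. The sets $\cT$ above are families in $[\ell]$. For a family $\cT$, let $A_x^\cT(\phi)$ be the vector indexed by $g\in\mathbb Z^{j-1}$ with entries
\[ A_x^\cT(\phi)[g]:=\sum_{u\in\cT\text{ with inner gaps }g}x_u\,e^{\iu\phi u_1}. \]
Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:A}
 \int_{-\pi}^{\pi}\|A_x^\cT(\phi)\|_2^2\,\frac{d\phi}{2\pi}=|\cT|,\qquad \sup_\phi\|A_x^\cT(\phi)\|_2^2\le|I||\cT| .
\end{equation}

\begin{lemma}\label{lem:cover}
Let $\cT$ be a family of fixed order $j$ in $I$, and let $\eps>0$. There is a sketch of $\lesssim|I||\cT|/\eps^2$ bits such that $\sup_\phi\|A_x^\cT(\phi)-A_{x'}^\cT(\phi)\|_2\le\eps$ whenever $x\sim x'$.
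\end{lemma}

The proof alternates between covering numbers, which behave well under products, and Gaussian widths, which behave well under sums. For a finite subset $E$ of a Euclidean space, let $\mathsf w(E):=\E\max_{y\in E}\langle N,y\rangle$, where $N$ is a standard Gaussian vector. Let $\mathsf N(\eps)$ be the least size of an $\eps$-net of $E$. The inequalities of Sudakov and Dudley~\cite[Chs.~7 and~8]{Ver} state that
\[ \log\mathsf N(\eps)=O\big(\mathsf w(E)^2/\eps^2\big),\qquad \mathsf w(E)=O\Big(\int_0^{\operatorname{diam}E}\sqrt{\log\mathsf N(\eps)}\,d\eps\Big). \]
The use of Dudley's inequality with covers in a supremum norm over frequencies follows Rudelson and Vershynin~\cite{RV}.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use induction on $j$. For a nonempty finite set $\Theta$ of frequencies, regard $A_x^\cT$ as a point of a real Euclidean space with squared norm $|\Theta|^{-1}\sum_{\phi\in\Theta}\|A_x^\cT(\phi)\|_2^2$. Let $\mathsf w_\Theta(\cT)$ be the Gaussian width of the set of these points. We first show that, for every $\Theta$,
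\begin{equation}\label{eq:width}
 \mathsf w_\Theta(\cT)\lesssim\sqrt{|I||\cT|}.
\end{equation}
For $j=1$, the point $A_x^\cT$ is a signed sum of $|\cT|$ unit vectors, so $\mathsf w_\Theta(\cT)\le|\cT|\le\sqrt{|I||\cT|}$.

Let $j\ge2$, and let $G=G_t$ be the largest inner scale. Partition $\cT$ according to the $G$-cells of $u_t$ and $u_{t+1}$. There are $O(|I|/G)$ nonempty parts $\cT_c$. Each lies in an interval of length $O(G)$, and each is a product $\cA\times\cB$ of families of orders $t$ and $j-t$. Take the Fourier transform of $A_x^{\cT_c}(\phi)$ in the index $g_t$, at frequency $\psi$. The result is $A_x^\cA(\phi-\psi)\otimes A_x^\cB(\psi)$, up to a phase in each coordinate that does not depend on $x$. Parseval's identity in $\psi$, the triangle inequality, and~\eqref{eq:A} then give, for every $\phi$,
\[ \|A_x^{\cT_c}(\phi)-A_{x'}^{\cT_c}(\phi)\|_2\le\sqrt{|\cB|}\,\sup_\psi\|A_x^\cA(\psi)-A_{x'}^\cA(\psi)\|_2+\sqrt{|\cA|}\,\sup_\psi\|A_x^\cB(\psi)-A_{x'}^\cB(\psi)\|_2 . \]
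Put $R:=\sqrt{G|\cT_c|}$. Apply the induction hypothesis to $\cA$ and $\cB$, with tolerances $\eps/(2\sqrt{|\cB|})$ and $\eps/(2\sqrt{|\cA|})$. It follows that the points $A_x^{\cT_c}$ satisfy $\log\mathsf N(\eps)\lesssim R^2/\eps^2$ for all $\eps>0$. Their diameter is $O(R)$ by~\eqref{eq:A}, and $\log\mathsf N(\eps)\le\ell$ always holds. Splitting Dudley's integral at $R/\sqrt\ell$ gives $\mathsf w_\Theta(\cT_c)\lesssim R$. Since $A_x^\cT=\sum_cA_x^{\cT_c}$, we conclude by Cauchy--Schwarz that
\[ \mathsf w_\Theta(\cT)\le\sum_c\mathsf w_\Theta(\cT_c)\lesssim\sum_c\sqrt{G|\cT_c|}\lesssim\sqrt{|I||\cT|}. \]

We now deduce the lemma for order $j$ from~\eqref{eq:width}. Put $\eps':=\eps/4$ and $k:=|I||\cT|/\eps'^2$. If $k\le4$, one class suffices by~\eqref{eq:A}. Otherwise, take a grid of $8|I|$ equally spaced frequencies. The mean of $\|A_x^\cT(\phi)\|_2^2$ over the grid is $|\cT|$. So the set $\Theta_0$ of grid points where $\|A_x^\cT(\phi)\|_2>\eps'$ has at most $8k$ elements. The sketch records $\Theta_0$.

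Given a nonempty $\Theta_i$, fix a smallest $(\eps'/2)$-net in the norm defined by $\Theta_i$. The sketch records a net point within distance $\eps'/2$ of $A_x^\cT$. This costs $\lesssim k$ bits, by~\eqref{eq:width} and Sudakov's inequality. It also records the set $\Theta_{i+1}\subseteq\Theta_i$ of frequencies at which this net point differs from $A_x^\cT$ by more than $\eps'$. Markov's inequality gives $|\Theta_{i+1}|\le|\Theta_i|/4$, so the process ends after $O(\log\ell)$ rounds and uses $\lesssim k$ bits.

The record determines $A_x^\cT$ to within $\eps'$ at every grid point. Hence $x\sim x'$ implies $\|A_x^\cT-A_{x'}^\cT\|_2\le2\eps'$ on the grid. Up to a phase, this difference is a trigonometric polynomial of degree less than $|I|$. By Bernstein's inequality, its supremum is at most twice its maximum on the grid, and so at most $\eps$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sketch}]
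Fix a nonempty set $\cT$ with scales $G_0,\dots,G_j$. Sort the values $v_t$ of the inner gaps as $v_{(1)}\le\dots\le v_{(j-1)}$, and put $P_i:=v_{(1)}\cdots v_{(i)}$, with $P_0=1$.

Suppose first that $v_{(i+1)}>KP_i$ for some $i$. Apply Lemma~\ref{lem:exact} with $b\in(KP_i/2,KP_i]$. Then $P\le P_i$, so $\lesssim\ell/K$ bits determine $F_x^\cT$ up to a negligible error.

Otherwise $KP_{i+1}\le(KP_i)^2$ for all $i$, and therefore
\begin{equation}\label{eq:squares}
 KP_i\le K^{2^i},\qquad v_{(t)}^2\le\min\{\ell,K^{2^t}\}.
\end{equation}
If $K^{2^j}\le\ell$, then $P_{j-1}\le\sqrt\ell/K$. The largest of the $j+1$ gaps has scale $\Omega(\ell)$, so we may apply Lemma~\ref{lem:exact} with $b=\Omega(\sqrt\ell)$. Again $\lesssim\ell/K$ bits give a negligible error.

In the remaining case, apply Lemma~\ref{lem:cover} with $\eps^2=K|\cT|$, which costs $\lesssim\ell/K$ bits. Let $x\sim x'$. The map that sends a sequence $(c_g)_{g\ge0}$ to $\sum_gc_gw(\phi)^g$ is bounded from $\ell^2$ to $L^2$. Indeed, its matrix $\binom ga(1-\delta)^a\delta^{g-a}$ has sum $1$ over $a$ and sum $1/(1-\delta)$ over $g$, so Schur's test applies. Using this for each inner gap, we see that for fixed $\phi_0,\phi_j$ the mean of $|F_x^\cT-F_{x'}^\cT|^2$ over $\phi_1,\dots,\phi_{j-1}$ is at most a constant times
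\[ \sum_{g}\Big|\sum_{u\in\cT\text{ with inner gaps }g}(x_u-x'_u)\,z_0^{\,u_1-1}z_1^{\,\ell-u_j}\Big|^2,\qquad z_0=w(\phi_0),\quad z_1=w(\phi_j). \]
This expression is subharmonic in each of $z_0$ and $z_1$, so its maximum over $|z_0|,|z_1|\le1$ is attained with $|z_0|=|z_1|=1$. There it equals $\|A_x^\cT(\phi)-A_{x'}^\cT(\phi)\|_2^2\le K|\cT|$, where $e^{\iu\phi}=z_0/z_1$. By~\eqref{eq:damp}, the pairs $(\phi_0,\phi_j)$ outside a set of measure $\lesssim1/(v_0v_j)$ contribute a negligible amount. A tuple is determined by its inner gaps and either one of its outer gaps, so $|\cT|=O(\min\{G_0,G_j\}P_{j-1}^2)=O(v_0v_jP_{j-1}^2)$. Hence $\|F_x^\cT-F_{x'}^\cT\|^2\lesssim KP_{j-1}^2$.

Combine the sketches for all $\cT$. By~\eqref{eq:squares}, $x\sim x'$ implies
\begin{equation}\label{eq:F}
 \|F_x-F_{x'}\|^2\lesssim K\prod_{t=1}^{j-1}\min\{\ell,K^{2^t}\},
\end{equation}
and the left side is negligible if $K^{2^j}\le\ell$.

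It remains to replace the weight $\pi_m^2$ in~\eqref{eq:parseval} by $\pi_m$. Neither the sketch nor $\mu_x(S\mid m)$ depends on $\delta$, and~\eqref{eq:parseval} and~\eqref{eq:F} hold uniformly for all deletion probabilities $\delta'$ near $\delta$. The lengths with $|m-(1-\delta)\ell|>\sqrt\ell\log\ell$ contribute a negligible amount to $V_j$. Every other $m$ is within $\sqrt\ell$ of $(1-\delta')\ell$ for one of $O(\log\ell)$ values $\delta'$. For that value, Stirling's formula gives $\pi_m(\delta')=\Omega(\ell^{-1/2})$, while $\pi_m(\delta)=O(\ell^{-1/2})$. Thus $\pi_m(\delta)=O(\sqrt\ell\,\pi_m(\delta')^2)$. Summing~\eqref{eq:parseval} over the values $\delta'$ proves the claim.
\end{proof}

\section{Achievability bound}\label{sec:ach}

After $d$ symbols of a trace, the position in the input is uncertain by about $\sqrt d$. So a tone of frequency $1/v$ keeps its phase for about $v^2$ symbols. A tone of frequency just below $\sqrt s$ can therefore be tracked in each molecule, which aligns the molecules to within about $s^{-1/2}$ symbols. Rates above $\sqrt s$ need data at higher frequencies, whose phases this alignment does not reveal. We place pilot tones next to the data tones. The deletions disturb neighboring tones in nearly the same way, so the product of a data tone and a pilot is a slower tone that keeps its phase for longer. Each such product can square the frequency, and $r$ products bring the data within reach of the alignment.

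Let $k$ be the largest odd integer not exceeding $\max\{1,\lseq/2\}$, and call a molecule \emph{usable} if it has at least $k$ reads. The number of usable molecules of a sequence is Poisson with mean at least $n/2$. This is clear for $k=1$, and for $k\ge3$ it follows from $\lseq\ge6$ and Cantelli's inequality. The symbolwise majority of $k$ reads is a \emph{noisy trace}: a trace followed by a BSC with error probability $(1-\theta)/2$, where
\[ \theta=(1-2\psyn)\int_0^\eta k\binom{k-1}{(k-1)/2}2^{-(k-1)}(1-t^2)^{(k-1)/2}\,dt . \]
Since $k\eta^2=\Theta(s)$, we have $\theta=\Theta(\sqrt s)$ as $s\to0$. Note also that $nk\le\lambda$.

\subsection{Proof of achievability bound}

The first claim removes the shuffling and reduces the problem to coding over frames of fixed length. It holds for all values of the channel parameters, including $\delta=0$.

\begin{claim}\label{cl:outer}
Let $0<\eps<1/6$. Suppose that $B_0$ uniform bits can be encoded into a frame in $\{\pm1\}^\Lambda$ and decoded from $n_0$ independent noisy traces of the frame, with an expected fraction of at most $\eps$ wrong bits. Suppose also that a sequence has fewer than $n_0$ usable molecules with probability at most $\eps$. Then
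\[ C\ge\frac{B_0}{\Lambda}\big(1-h(3\eps)\big)-\frac{n_0\log(\Lambda+1)}{\Lambda}-\frac{2n_0k}{\beta}. \]
\end{claim}

The second claim lets us write a slowly varying real signal in binary symbols. It is the stability of high-order sigma--delta modulation, due to Daubechies and DeVore~\cite{DD}. Write $(\nabla q)_u:=q_u-q_{u-1}$.

\begin{claim}\label{cl:sd}
Fix $D\ge1$. For every $y\in[-\frac12,\frac12]^\Lambda$ there is $x\in\{\pm1\}^\Lambda$ with $x=y+\nabla^Dq$, where the sequence $q$ is bounded by a constant depending only on $D$.
\end{claim}

We now construct the frames. Let $r=r(\alpha)$. Fix $\kappa'$ with $\kappa(\alpha)<\kappa'<2^{-r}$, then a small $\gamma>0$, and then a large integer $D$. In this section, put $\ell:=\lceil1/s\rceil$ and $\omega_*:=s^{(1+\gamma)/2}$, and define
\begin{gather*}
 v_1:=s^{-\kappa'},\qquad v_{t+1}:=s^\gamma v_t^2\ \ (1\le t<r),\qquad v_{r+1}:=s^{-\frac12-\gamma}\ \ (\text{if }r\ge1),\qquad v_{r+2}:=s^{-1+2\gamma},\\
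 m_t:=\lfloor v_t^2\rfloor\ \ (1\le t\le r),\qquad m_{r+1}:=\lfloor s^{-1+\gamma}\rfloor .
\end{gather*}
Since $2^{-(r+1)}<\kappa'<2^{-r}$, for small $\gamma$ and $1\le t\le r+1$ we have
\begin{equation}\label{eq:params}
 v_t\ll v_{t+1}\ll m_t\ll\ell,\qquad m_t\le v_t^2,\qquad \frac1{v_{r+1}}\ll\omega_*,\qquad \omega_*\ll\frac1{v_r}\ \ (\text{if }r\ge1).
\end{equation}
For $1\le t\le r+1$, let the \emph{comb} $\Gamma_t$ be the set of multiples of $10/v_{t+1}$ in $[1/v_t,2/v_t]$. The \emph{pilot frequencies} are the elements of $\Gamma_1,\dots,\Gamma_r$. The \emph{data frequencies} are the sums $\omega_1+\dots+\omega_{r+1}$ with $\omega_t\in\Gamma_t$. Each tail sum $\bar\omega_t:=\omega_t+\dots+\omega_{r+1}$ lies in $[1/v_t,3/v_t]$. Hence the data frequencies are distinct, and their number is $B=\Theta(v_{r+2}/v_1)$. Call $\omega_*$, the pilot and data frequencies, and the negatives of all these, \emph{genuine}. They are separated as follows.
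\begin{itemize}
\item[(S)] A pilot frequency in $\Gamma_t$ is at distance $\Omega(1/v_{t+1})$ from every other genuine frequency. A data frequency is at distance $\Omega(1/v_{r+2})$ from every other genuine frequency.
\end{itemize}

A frame consists of $\lceil s^{-\alpha-1}\rceil$ \emph{segments} of length $\ell$. Each segment carries $B$ bits, in the form of a sign $c_\xi$ for each data frequency $\xi$. The pilot frequencies have signs $c_\omega$ that are the same in all segments. With $a:=1/\log(1/s)$, the signal at position $u$ of the frame is
\begin{equation}\label{eq:signal}
 y_u:=a\Big(\cos(\omega_*u)+\sum_{t=1}^r\frac1{\sqrt{|\Gamma_t|}}\sum_{\omega\in\Gamma_t}c_\omega\cos(\omega u)+\frac1{\sqrt B}\sum_\xi c_\xi\cos(\xi u)\Big),
\end{equation}
where the $c_\xi$ belong to the segment containing $u$. For uniformly random signs, Hoeffding's inequality shows that $|y_u|\le1/2$ throughout the frame, except with negligible probability. Fix pilot signs for which this remains true over the data signs. Call the data \emph{admissible} if the bound holds. In that case we write the word $x$ given by Claim~\ref{cl:sd}, and otherwise we write any word.

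In the next two claims, the data are fixed and admissible, and $Y$ is a noisy trace of $x$, padded with zeros. We denote by $U(i)$ the position in $x$ from which $Y_i$ comes, and by $u_*$ the midpoint of a given segment.

\begin{claim}\label{cl:sync}
There is a stopping time $\tau$ for $Y$, defined without knowledge of the data, such that $|U(\tau)-u_*|\le1/\omega_*$ except with negligible probability.
\end{claim}

The increments of $U$ are geometric, with characteristic function $\chi(\zeta):=(1-\delta)e^{\iu\zeta}/(1-\delta e^{\iu\zeta})$. Let $d_1,\dots,d_{r+1}$ be independent, with $d_t$ a sum of $D$ independent uniform variables on $[m_t]$. For a data frequency $\xi=\omega_1+\dots+\omega_{r+1}$, the decoder computes
\begin{equation*}
 T_\xi:=\E_{d_1,\dots,d_{r+1}}\prod_{t=1}^{r+1}\chi(\bar\omega_t)^{-d_t}\,Y_{\tau+d_t+\dots+d_{r+1}} .
\end{equation*}
This is a polynomial of degree $r+1$ in the symbols after time $\tau$. We set $T_\xi=0$ if $\tau$ is infinite.

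\begin{claim}\label{cl:stat}
We have $\E T_\xi=(1+o(1))\,c_\xi z_\xi$ and $\E|T_\xi|^2=O\big(\prod_{t=1}^{r+1}m_t^{-1}\big)$, where $c_\xi$ is the sign in the given segment and
\[ z_\xi:=\Big(\frac{\theta a}2\Big)^{r+1}\frac{e^{\iu\bar\omega_{r+1}u_*}}{\sqrt B}\prod_{t=1}^r\frac{c_{\omega_t}}{\sqrt{|\Gamma_t|}} . \]
\end{claim}

The decoder knows $z_\xi$. It averages $T_\xi/z_\xi$ over $n_0:=\lfloor n/4\rfloor$ noisy traces and outputs the sign of the real part. We have $B\prod_{t\le r}|\Gamma_t|=O(v_{r+2}v_{r+1}/v_1^2)$ and $v_{r+2}\le m_{r+1}$. By Chebyshev's inequality, each bit is wrong with probability
\[ O\Big(\frac{\E|T_\xi|^2}{n_0|z_\xi|^2}\Big)\lesssim\frac{v_{r+1}}{n\,s^{r+1}\,v_1^2\prod_{t=1}^rv_t^2}. \]
For $r=0$ the right side is $s^{\alpha-1+\kappa'+o(1)}$. For $r\ge1$ it is at most $s^{\alpha-r-\frac32+2^{r+1}\kappa'-O(\gamma)}$. In both cases it tends to zero for small $\gamma$, because $\kappa'>\kappa(\alpha)$.

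So Claim~\ref{cl:outer} applies with $\eps=o(1)$ and $B_0/\Lambda=B/\ell=\Theta(s^{\kappa'+2\gamma})$. The two subtracted terms are $O(s)$, by the choice of the frame length and because $\beta\ge\lambda/s\ge n_0k/s$. Hence $C=\Omega(s^{\kappa'+2\gamma})$. Letting $\gamma\to0$ and then $\kappa'\to\kappa(\alpha)$ proves Theorem~\ref{thm:ach}.

\subsection{Proofs of intermediate claims}

\begin{proof}[Proof of Claim~\ref{cl:outer}]
We use the familiar fact that the boundaries of long frames are cheap to guess~\cite{Dob}. Fill each sequence with $\lfloor L/\Lambda\rfloor$ frames, followed by padding. Use a uniformly random outer code of length $N_0:=M\lfloor L/\Lambda\rfloor B_0$ for the bits of all frames.

A \emph{guess} names, for each sequence, $n_0$ groups of $k$ reads. For each group it also names the lengths of the traces of the successive frames. Given a guess, the decoder takes majorities, cuts them, and decodes every frame, which yields a word of $N_0$ bits. Inconsistent parts of a guess yield arbitrary bits. With probability tending to one there are at most $M^2$ reads, and then the number of guesses is at most
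\[ M^{2n_0kM}(\Lambda+1)^{n_0ML/\Lambda}. \]
The decoder looks for a unique codeword within distance $3\eps N_0$ of one of the resulting words.

Consider a guess that correctly names the first $k$ reads of each of the first $n_0$ usable molecules, with the correct lengths, for every sequence that has that many usable molecules. Count all bits of the other sequences as wrong. The error fractions of the $M$ sequences are then independent, with mean at most $2\eps$. So the transmitted codeword qualifies with probability tending to one. Any other codeword is independent of the output, and it qualifies with probability at most the number of guesses times $2^{-N_0(1-h(3\eps))}$. A union bound gives the stated rate.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sd}]
We include the argument of G\"unt\"urk~\cite{Gun}. Let $f_b$ be the Lagrange weights that express the value at $0$ of a polynomial of degree less than $D$ through its values at the nodes $b\in\{1,N,2N,\dots,(D-1)N\}$. As $N\to\infty$, $f_1\to1$ and the other weights tend to zero. Fix $N$ with $\sum_b|f_b|\le3/2$. By the choice of the weights, $1-\sum_bf_bz^b$ is divisible by $(1-z)^D$.

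Put $q'_u=0$ for $u\le0$. For $u\ge1$, let $t_u:=y_u+\sum_bf_bq'_{u-b}$, let $x_u\in\{\pm1\}$ be nearest to $t_u$, and let $q'_u:=t_u-x_u$. By induction $|t_u|\le2$ and $|q'_u|\le1$. Finally, $y_u-x_u=q'_u-\sum_bf_bq'_{u-b}$. By the divisibility, this is $\nabla^D$ applied to a fixed finite combination of shifts of $q'$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sync}]
Let $\Delta(i):=U(i)-i/(1-\delta)$, with $U(0)=0$, and let $H:=\lceil s^{-1-\gamma/2}\rceil$. Then $\omega_*\sqrt H\ll1\ll\theta\sqrt H$. We first show that every interval $I$ of the frame of length $\Theta(H)$ satisfies
\begin{equation}\label{eq:tone}
 \sum_{u\in I}x_ue^{-\iu\omega_*u}=(1+o(1))\,\frac{a|I|}2 .
\end{equation}
The tone $\omega_*$ contributes $a|I|/2+O(1/\omega_*)$. The term $\nabla^Dq$ contributes $O(1+\omega_*|I|)$, by summation by parts. A frequency in $\Gamma_t$, $t\le r$, is at distance $\Omega(1/v_t)$ from $\pm\omega_*$, and a data frequency is at distance $\Omega(1/v_1)$. Summing geometric series, the pilot and data tones contribute
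\[ O\Big(\sum_{t\le r}v_t\sqrt{|\Gamma_t|}+v_1\sqrt B\Big)=O(v_{r+2})\ll\ell \]
on each of the $O(H/\ell)$ segments that meet $I$. This proves~\eqref{eq:tone}.

By Hoeffding's inequality and a union bound, outside an event of negligible probability the three quantities
\[ \Delta(i)-\Delta(i'),\qquad \sum_{i-H<i'\le i}(Y_{i'}-\theta x_{U(i')})\,e^{-\iu\omega_*i'/(1-\delta)},\qquad \sum_{u\in I}\big(\mathbf 1\{u\text{ survives}\}-(1-\delta)\big)x_ue^{-\iu\omega_*u} \]
have modulus $\lesssim\sqrt H$. This holds simultaneously for all indices of the trace with $|i-i'|\le H$ and all intervals $I$ of length $O(H)$. For $i\ge H$, take $I=(U(i-H),U(i)]$, which has length $(1+o(1))H/(1-\delta)$. Substituting $i'/(1-\delta)=U(i')-\Delta(i')$ and using the three estimates with~\eqref{eq:tone}, we get
\begin{equation}\label{eq:pll}
 \sum_{i-H<i'\le i}Y_{i'}\,e^{-\iu\omega_*i'/(1-\delta)}=\frac{\theta aH}2\big(e^{\iu\omega_*\Delta(i)}+o(1)\big).
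\end{equation}
Set $\hat\Delta(i):=0$ for $i<H$. For $i\ge H$, let $\hat\Delta(i)$ be the number closest to $\hat\Delta(i-1)$ such that $\omega_*\hat\Delta(i)$ is an argument of the left side of~\eqref{eq:pll}. The quantity $\omega_*\Delta(i)$ is $o(1)$ for $i<H$, and it changes by $o(1)$ at each step. By induction the correct branch is always chosen, so $|\hat\Delta(i)-\Delta(i)|=o(1/\omega_*)$ uniformly in $i$.

Let $\tau$ be the first $i$ with $i/(1-\delta)+\hat\Delta(i)\ge u_*$. Except with negligible probability, some position beyond $u_*+1/\omega_*$ survives, so $\tau$ is an index of the trace. The increments of $U$ are $o(1/\omega_*)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:stat}]
We have $|\chi(\bar\omega_t)|^{-1}=1+O(v_t^{-2})$ and $d_t\le Dm_t\le Dv_t^2$. Hence all the factors $\chi(\bar\omega_t)^{-d_t}$ are $O(1)$, and so is $T_\xi$. Events of negligible probability may therefore be ignored.

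Condition on $U(\tau)=u$, where $|u-u_*|\le1/\omega_*$. This event depends only on what the channel does to positions up to $u$. So the symbols after time $\tau$ form a fresh noisy trace of the rest of $x$. The statistic uses at most $D\sum_tm_t\ll\ell$ of them. Except with negligible probability, they all come from the given segment.

For the second moment, condition also on the deletions. The symbols used are then independent signs with means $\pm\theta$. Their density with respect to uniform signs has squared $L^2$ norm at most $(1+\theta^2)^\ell=O(1)$. Apply Cauchy--Schwarz, and then~\eqref{eq:bonami} to the real and imaginary parts of $T_\xi$. This bounds $\E|T_\xi|^2$ by a constant times the sum of the squared moduli of its coefficients. Distinct vectors $(d_t)$ give distinct monomials, and $\sum_d\Pr(d_t=d)^2\le1/m_t$. The stated bound follows.

For the mean, we may replace $x$ by any infinite, polynomially bounded sequence that agrees with it from $u$ to the end of the segment. Extend $y$ by formula~\eqref{eq:signal}, with the signs of this segment, and extend $q$ from this segment with period $\ell$. The resulting sequence is a sum of $O(\ell)$ exponentials $\hat x(\zeta)e^{\iu\zeta u'}$ in the position $u'$. These are the genuine terms from~\eqref{eq:signal}, together with $\ell$ \emph{parasitic} terms from $\nabla^Dq$. The latter have $\zeta\in(-\pi,\pi]$ and $|\hat x(\zeta)|=O(|\zeta|^D)$.

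Expand each of the $r+1$ symbols in $T_\xi$ in this way, and let $\xi_{t-1}$ be the frequency chosen for the $t$-th symbol. Put $\zeta_t:=\xi_0+\dots+\xi_{t-1}$. Since the increments of $U$ are independent, the conditional mean of $T_\xi$ is, up to a negligible error,
\begin{equation}\label{eq:mean}
 \theta^{r+1}\sum_{\xi_0,\dots,\xi_r}e^{\iu\zeta_{r+1}u}\prod_{t=0}^r\hat x(\xi_t)\prod_{t=1}^{r+1}R_t(\zeta_t),\qquad R_t(\zeta):=\bigg(\frac1{m_t}\sum_{d=1}^{m_t}\Big(\frac{\chi(\zeta)}{\chi(\bar\omega_t)}\Big)^d\bigg)^D .
\end{equation}
Write $|\cdot|_{2\pi}$ for the distance to $2\pi\mathbb Z$. We have $R_t(\bar\omega_t)=1$ and $|\chi(\zeta)-\chi(\bar\omega_t)|=\Omega(|\zeta-\bar\omega_t|_{2\pi})$. Summing the geometric series gives
\[ |R_t(\zeta)|=O\big(\min\{1,(m_t|\zeta-\bar\omega_t|_{2\pi})^{-D}\}\big). \]
By~\eqref{eq:params}, there is $c>0$, independent of $D$, such that $v_1\ge s^{-c}$ and $m_t\ge s^{-2c}v_{t+1}$ for all $t$. A term of~\eqref{eq:mean} is therefore $O(s^{cD})$ unless
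\begin{equation}\label{eq:select}
 |\zeta_t-\bar\omega_t|_{2\pi}\le s^c/v_{t+1}\qquad\text{for all }1\le t\le r+1 .
\end{equation}
Under~\eqref{eq:select}, every $\xi_t$ is $O(1/v_1)$, so a term with a parasitic factor is again $O(s^{cD})$. Suppose that~\eqref{eq:select} holds and all factors are genuine. For $1\le t\le r$ we have $\xi_t=\zeta_{t+1}-\zeta_t=-\omega_t+o(1/v_{t+1})$, so (S) forces $\xi_t=-\omega_t$. Then $\xi_0=\zeta_{r+1}+\omega_1+\dots+\omega_r=\xi+o(1/v_{r+2})$, so (S) forces $\xi_0=\xi$.

This single term equals $c_\xi z_\xi e^{\iu\bar\omega_{r+1}(u-u_*)}$, which is $(1+o(1))c_\xi z_\xi$ because $\bar\omega_{r+1}\ll\omega_*$. All other terms sum to $O(\ell^{r+1}s^{cD})$. Since $|z_\xi|$ is at least a power of $s$ that does not depend on $D$, this sum is $o(|z_\xi|)$ for large enough $D$.
\end{proof}

\section{Capacity at a fixed read budget}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
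Since $\lseq\ge1$, we have $\rho/\lsyn\le s\le2\rho/\lsyn$ and $n=\Theta(\lsyn)$. Also $\beta\ge\lambda^2/\rho\ge\lambda/s$. Theorems~\ref{thm:conv} and~\ref{thm:ach} therefore apply with $\alpha=1$ along every sequence of parameters with $\lsyn\to\infty$. Since $\kappa(1)=3/8$, this proves part 1.

For part 2, let $n_0=\lfloor n/4\rfloor$, so that $n_0\theta^2=\Omega(1)$. Repeat each bit a constant number of times, and decode it by a majority over the repetitions and the $n_0$ noisy traces. There are no deletions, so Hoeffding's inequality bounds the error probability by $1/10$ for a large enough constant. Claim~\ref{cl:outer} with long frames now gives $C=\Omega(1)$.

For part 3, we use the following result of~\cite{BLS}. For every $\delta\in(0,1)$ and $\eps'>0$, there is $n_0$ such that there are arbitrarily long binary codes of rate at least $1-\eps'$ that can be decoded from $n_0$ traces with error probability at most $\eps'$. Take such a code, with length $\Lambda$ so large that $n_0\log(\Lambda+1)\le\eps'\Lambda$. Choose $\lsyn$ so large that a sequence has $n_0$ usable molecules with probability at least $1-\eps'$. For small $\eta$ we have $k\eta^2\ge\rho/(3\lsyn)$, and each majority vote fails with probability at most $e^{-k\eta^2/2}$. Choose $\rho$ so large that the $n_0$ noisy traces of a frame contain no substitution with probability at least $1-\eps'$. Claim~\ref{cl:outer} then gives $C\ge(1-2\eps')(1-h(6\eps'))-\eps'-O(\eta^2)$. This exceeds $1-\eps$ when $\eps'$ and $\eta$ are small.
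\end{proof}

\end{document}
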